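# Exact Algorithms and Lower Bounds for the Bayes Optimal Grouping of Categorical Values

Claude

*Autonomous unpublished manuscript*

## Abstract

The MODL method of Boullé (2005) defines the Bayes optimal grouping of the values of a categorical attribute as the minimizer of an explicit criterion, and searches for it heuristically. We study the cost of finding this grouping exactly, for $n$ instances and a fixed number $J$ of classes. For two classes, we prove Boullé's contiguity conjecture and give an exact algorithm that uses $O(n\log^3 n)$ real arithmetic operations. For every $J\ge3$, the problem is NP-hard. For three classes, it can be solved in time $\exp(O(n^{1/4}\log n))$, and the exponent $1/4$ is optimal under the Almost-Exponential Time Hypothesis. For $J\ge4$, it can be solved in time $\exp(n^{\alpha+o(1)})$ with $\alpha=(J-1)(J-2)/(J^2-2)$, and the same hypothesis excludes every exponent below $(J-2)/(J+1)$. These two exponents differ by less than $1/J^2$.

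**Keywords:** data preparation, grouping, Bayesian model selection, exact algorithms, computational complexity

## 1 Introduction

A categorical attribute with many values is usually simplified before a classifier is trained, by pooling values that have similar class distributions. Boullé (2005) treated this as a problem of Bayesian model selection. His MODL criterion has no tuning parameter, and its minimizer is the most probable grouping given the data. It determines both the groups and their number. The criterion is optimized by greedy merges and local moves, so the grouping returned need not be the Bayes optimal one. Even the fast two-class version of the heuristic depends on a conjecture. This raises the question of when the Bayes optimal grouping can actually be computed.

Earlier exact methods mostly concern impurity criteria with a prescribed number of groups. With two classes, optimal groups are intervals in the order of the class proportions (Breiman et al., 1984). Costs that satisfy the Monge inequality can then be minimized very quickly (Grønlund et al., 2017; Chi and Lian, 2026), but the MODL cost violates this inequality. With more classes, optimal groups are separated by hyperplanes (Chou, 1991; Barnes et al., 1992), which gives polynomial algorithms when the numbers of classes and groups are both fixed (Hwang et al., 1999). For Bayesian criteria, Dahl (2009) gives a quadratic algorithm for some univariate models, and Kohonen and Corander (2016) give general algorithms that are exponential in the number of items. On the negative side, planar $k$-means is NP-hard (Mahajan et al., 2012), as is Kullback-Leibler clustering (Ackermann et al., 2011; Cicalese and Laber, 2018). These reductions prescribe the number of clusters and treat the positions of the points as exact. In Bayesian grouping the number of groups is free, and the precision of each position must be paid for in instances.

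We show that this statistical limit on precision governs the complexity of the problem. For a fixed number of classes, an optimal grouping has few groups, and few of them can be long and thin. This yields subexponential exact algorithms. Conversely, we encode Boolean formulas in data sets whose values are only just distinguishable. This proves NP-hardness from three classes on. Under the Almost-Exponential Time Hypothesis, it shows that our exponent is optimal for three classes and within $1/J^2$ of optimal for $J\ge4$ classes. For two classes, a unimodality property replaces the Monge inequality and gives a near-linear number of arithmetic operations.

Section 2 presents the structure of optimal groupings and the algorithms. Section 3 presents the lower bounds. All proofs are in Appendix A.

## 2 Exact Optimization of the MODL Criterion

This section recalls the criterion, describes its minimizers and derives the exact algorithms.

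### 2.1 Definition of the Problem

**Notations:**

- $n$, $I$, $J$, $K$: numbers of instances, values, classes and groups
- $d=J-1$: dimension of the simplex of class distributions
- $|a|$, $\|a\|$: sum of the coordinates and Euclidean norm of a vector $a$
- $v_i\in\mathbb N^J\setminus\{0\}$: class counts of value $i$
- $p_i=v_i/|v_i|$: class distribution of value $i$
- $a_k$: sum of the $v_i$ over group $k$; we call $|a_k|$ the *size* of the group
- $B(I,K)$: number of partitions of $I$ values into at most $K$ groups

Logarithms are natural. The number of classes $J\ge2$ is fixed, and the positive constants $c$, $C$ and those hidden in $O(\cdot)$ may depend on it.

**Definition 1** (Boullé, 2005)**:** The *cost* of a grouping is

$$\log I+\log B(I,K)+\sum_{k=1}^K f(a_k),\qquad f(a)=\log\frac{\Gamma(|a|+J)}{\Gamma(J)\prod_j\Gamma(a_j+1)}.\tag{1}$$

A grouping is *Bayes optimal* if it has minimum cost among all groupings, with any number of groups.

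Up to a term independent of the grouping, the cost is the negative logarithm of the posterior probability. Empty groups only increase it, so all groups are taken to be nonempty. The input is the list of the $n$ instances.

### 2.2 Structure of an Optimal Grouping

**Theorem 1:** In every Bayes optimal grouping, each value $i$ of group $k$ satisfies

$$\langle\nabla f(a_k),p_i\rangle<\langle\nabla f(a_l),p_i\rangle\qquad\text{for all }l\ne k.$$

In particular, a value belongs to a group whenever its class distribution lies in the convex hull of the class distributions of that group's values.

For $J=2$, this is Conjecture 1 of Boullé (2005). Once $f$ is seen to be strictly concave, the argument is the classical one for concave partitioning (Chakravarty et al., 1982; Barnes et al., 1992). Rajkowski (2019) proves an analogous statement for Gaussian mixtures. The next theorem uses the Bayesian penalty for opening a group.

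**Theorem 2:** Every Bayes optimal grouping has $O(n^{(J-1)/(J+1)})$ groups.

### 2.3 Optimization of a Grouping

#### 2.3.1 Two Classes

By Theorem 1, values with equal class proportions can be pooled into blocks, and the groups are intervals of the sorted blocks. For three consecutive intervals with counts $a,b,b'$, the Monge inequality would read

$$f(a+b+b')-f(b+b')\ge f(a+b)-f(b).$$

It fails for $a=(0,1)$, $b=(1,4)$, $b'=(1,3)$, where the two sides are $\log(11/8)$ and $\log(7/5)$. We prove instead that $f(a+b)-f(b)$ first decreases and then increases as the interval $b$ is extended.

*Exact algorithm for two classes:*

- Sort the values and pool equal proportions, which leaves $O(n^{2/3})$ blocks.
- For each $K$ up to the bound $O(n^{1/3})$ of Theorem 2, compute the best partition of every prefix into $K$ intervals as a lower envelope.
- Add $\log B(I,K)$ and keep the best $K$.

**Theorem 3:** For $J=2$, a Bayes optimal grouping can be found with $O(n\log^3n)$ real arithmetic operations, comparisons and logarithms.

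All costs compared in this paper's algorithms are logarithms of rationals with polynomially many bits. The two-class algorithm is therefore also polynomial in the bit model, and Theorems 4 and 5 hold in that model.

#### 2.3.2 Three Classes

With more classes, we divide the values recursively. The running time is exponential only in the number of optimal groups that straddle the boundary of a subproblem. For three classes, Theorem 1 gives a planar subdivision, which has small separators. Guessing such separators is a known technique in planar facility location (Marx and Pilipczuk, 2015; Cohen-Addad et al., 2018).

**Theorem 4:** For $J=3$, a Bayes optimal grouping can be found in time $\exp(O(n^{1/4}\log n))$.

#### 2.3.3 Four or More Classes

In higher dimension, convex subdivisions need not have small separators. We show that Bayes optimal groupings nevertheless do. The proof combines three consequences of optimality: no merge of two groups is profitable, no move of a value is profitable, and no new group can profitably be formed from outlying values. It also uses the integrality of the counts.

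**Theorem 5:** For fixed $J\ge4$, a Bayes optimal grouping can be found in time $\exp(O(n^{\alpha}\log^5n))$, where

$$\alpha=\frac{(J-1)(J-2)}{J^2-2}.$$

## 3 Lower Bounds

This section states the complexity hypothesis and the hardness result, and compares the latter with the algorithms.

### 3.1 Presentation

The *Almost-Exponential Time Hypothesis* (Almost-ETH) states that, for every $\gamma>0$, no deterministic algorithm decides 3-SAT on $m$ variables in time $O(2^{m^{1-\gamma}})$. Equivalently, $m$ can be taken to be the number of clauses. It was proposed by Manurangsi (2026) to replace the stronger Exponential Time Hypothesis, whose refutation is reported there.

### 3.2 Hardness of Bayes Optimal Grouping

**Theorem 6:** Fix $J\ge3$ and let $\beta=(J-2)/(J+1)$. It is NP-hard to find a grouping whose cost exceeds the minimum by at most $n^\beta$. Under Almost-ETH, no deterministic algorithm does so in time $\exp(O(n^{\gamma}))$ for any $\gamma<\beta$.

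It is thus hard even to come within a factor $\exp(n^\beta)$ of the largest posterior probability.

The reduction transmits truth values along chains of paired points, as in Mahajan et al. (2012). It packs the chains in a cube, as in de Berg et al. (2020). The additional difficulty is that each value may receive only as many instances as are needed to tell it from its neighbors. At that scale, neither the lower-order terms of (1) nor the curvature of the entropy can be ignored. We cancel them by independent local adjustments, and absorb the rounding of the counts with the PCP theorem.

### 3.3 Comparison with the Algorithms

| Classes $J$ | Lower exponent (under Almost-ETH) | Upper exponent |
|---|---|---|
| 3 | $1/4$ | $1/4$ |
| 4 | $2/5=0.400$ | $3/7\approx0.429$ |
| 5 | $1/2=0.500$ | $12/23\approx0.522$ |
| 10 | $8/11\approx0.727$ | $36/49\approx0.735$ |

Table 1. Bounds on the best exponent $x$ in a running time $\exp(n^{x+o(1)})$

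For $J\ge4$, the gap is $\alpha-\beta=(J-2)/((J+1)(J^2-2))<1/J^2$. Both exponents equal $1-3/J+O(1/J^2)$.

## 4 Conclusion

With two classes, the Bayes optimal grouping can be computed exactly in a near-linear number of arithmetic operations. With three or more, no polynomial algorithm finds it on every data set unless P = NP. The problem remains subexponential for every fixed number of classes. Under Almost-ETH, its exponent is exactly $1/4$ for three classes. For $J\ge4$ we have located the exponent only to within $1/J^2$, and its exact value remains open.

## Appendix A

We first collect some estimates and then prove the theorems in order.

### A.1 Preliminaries

We have $f(a)=-\log\int\prod_j\theta_j^{a_j}\,d\theta$, where $d\theta$ is the uniform probability on the simplex. Under the Dirichlet law with parameters $a_j+1$, the gradient of $f$ is the mean of $(-\log\theta_j)_j$, and the Hessian is minus its covariance matrix. No nontrivial combination of the $\log\theta_j$ is constant, so $f$ is smooth and strictly concave on $\mathbb R_+^J$.

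Jensen's inequality and the digamma bounds $\log x\le\psi(x+1)\le\log(x+1)$ give

$$\frac{a_j}{|a|+J}\le e^{-\partial_jf(a)}\le\frac{a_j+1}{|a|+J}.\tag{2}$$

Let $h(a)=\sum_ja_j\log(|a|/a_j)$, which is the entropy when $|a|=1$. Stirling's formula gives, uniformly on $\mathbb R_+^J$,

$$f(a)=h(a)+(J-\tfrac12)\log(|a|+1)-\tfrac12\sum_j\log(a_j+1)+O(1).\tag{3}$$

We also use two counting facts.

**(F1)** A set of distinct nonzero vectors of $\mathbb N^J$ with total size $m$ has $O(m^{J/(J+1)})$ elements. Indeed, for $t\ge1$, there are $O(t^J)$ of size at most $t$, and at most $m/t$ of larger size.

**(F2)** $\log B(I,K)$ is nondecreasing and concave in $K$. Indeed, the Stirling numbers $S_k=S(I,k)$ are log-concave in $k$ (Lieb, 1968), so $S_{K+1}S_j\le S_KS_{j+1}$ for $j<K$. Summing over $j$ gives $S_{K+1}/B(I,K)\le S_K/B(I,K-1)$.

### A.2 Structure

**Proof of Theorem 1:**

Moving value $i$ from group $k$ to group $l$ does not increase the number of groups. Optimality and strict concavity give

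$$0\le f(a_k-v_i)-f(a_k)+f(a_l+v_i)-f(a_l)<\langle\nabla f(a_l)-\nabla f(a_k),v_i\rangle.$$

Thus $p_i$ belongs to

$$P_k=\{p:\ |p|=1,\ \langle\nabla f(a_k),p\rangle<\langle\nabla f(a_l),p\rangle\text{ for all }l\ne k\}.$$

The regions $P_k$ are convex and disjoint, which gives the second claim. ∎

Fix an optimal grouping with $K\ge2$, the case $K=1$ being trivial in all the bounds below. Put

$$\lambda=\log B(I,K)-\log B(I,K-1)\ge0.$$

Let $q_k=\exp(-\nabla f(a_k))$, and define the *center* $s_k=\sqrt{q_k/|q_k|}$, with both operations taken coordinatewise. The centers lie on the unit sphere. By (2) and $(\sqrt x-\sqrt y)^2\le|x-y|$,

$$\big\|s_k-\sqrt{a_k/|a_k|}\big\|^2=O(1/|a_k|).\tag{4}$$

**Lemma 1:** There is a constant $W_0$ such that, for $W\ge W_0$, any two groups with sizes in $[W,2W)$ satisfy $\|s_k-s_l\|\ge c\sqrt{(1+\lambda)/W}$.

**Proof:**

Let $a,b$ be their counts, $p,p'$ their class distributions and $\bar p$ the pooled distribution. We have $\bar p\ge(p+p')/3$. Bounding the Kullback-Leibler divergence by the chi-square divergence,

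$$h(a+b)-h(a)-h(b)=|a|\,\mathrm{KL}(p\|\bar p)+|b|\,\mathrm{KL}(p'\|\bar p)\le24W\|\sqrt p-\sqrt{p'}\|^2.$$

By (3), $(f-h)(a+b)\le(f-h)(a)+O(1)$ and $(f-h)(b)\ge\frac d2\log W-O(1)$. Merging the groups is not profitable, so $f(a+b)-f(a)-f(b)\ge\lambda$. Therefore

$$24W\|\sqrt p-\sqrt{p'}\|^2\ge\lambda+\tfrac d2\log W-O(1).$$

For large $W$, the term $\log W$ absorbs both the constant and the error in (4). ∎

We take $W_0$ to be a power of two.

**Proof of Theorem 2:**

The vectors $a_k$ are distinct because $a_k/|a_k|\in P_k$. Hence only $O(1)$ groups have size below $W_0$. For $W\ge W_0$, Lemma 1 and a packing bound on the sphere allow at most $\min(n/W,\,CW^{d/2})$ groups of size in $[W,2W)$. The sum over powers of two is $O(n^{d/(d+2)})$. ∎

### A.3 Two Classes

Sort the $m$ blocks by increasing proportion of class 1, and let $A_0=0,A_1,\dots,A_m$ be the prefix sums of their counts.

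**Lemma 2:** For $i<i'$, the sequence $j\mapsto f(A_j-A_i)-f(A_j-A_{i'})$, $j\ge i'$, is strictly decreasing up to some index and nondecreasing afterwards.

**Proof:**

Let $a=A_{i'}-A_i$, and put

$$G(b)=f(b)-f(a+b)=\sum_{r=1}^{a_1}\log(b_1+r)+\sum_{r=1}^{a_2}\log(b_2+r)-\sum_{r=1}^{|a|}\log(|b|+1+r).$$

Let $b$ travel along the polygonal path through the points $A_j-A_{i'}$. It suffices to show that once the derivative of $G$ along the path is nonpositive, it stays so.

Consider a segment $b+tu$, with $u\ge0$, $|u|=1$ and $t\ge0$. The derivative is

$$\sum_{k=1}^{|a|}\Big(\frac1{t+x_k}-\frac1{t+y_k}\Big),\qquad y_k=|b|+1+k.$$

Here $x_1\le x_2\le\cdots$ is the merge of the progressions $(b_1+r)/u_1$, $1\le r\le a_1$, and $(b_2+r)/u_2$, $1\le r\le a_2$. Division by zero gives $+\infty$.

As long as neither progression is exhausted, $x_k$ is the smaller of two fractions whose numerators sum to $y_k$ and whose denominators sum to 1. Hence $x_k\le y_k$. The remaining $x_k$ are infinite or form a progression of step at least 1, so $x_k-y_k$ is nondecreasing on them. There is thus an index $\kappa$ such that $x_k\le y_k$ exactly when $k\le\kappa$.

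Let $z=|b|+1+\kappa$. Then $x_k\le y_k\le z$ for $k\le\kappa$, and $z<y_k<x_k$ for $k>\kappa$. After multiplication by $(t+z)^2$, the $k$-th term of the derivative is

$$(y_k-x_k)\,\frac{t+z}{t+x_k}\,\frac{t+z}{t+y_k}.$$

This is nonincreasing in $t$ in both cases, and also in the limit $x_k=+\infty$. So a nonpositive derivative stays nonpositive along the segment.

At a vertex of the path, the direction changes from $u$ to $u'$. Since the blocks are sorted, $u$ is a convex combination of $a/|a|$ and $u'$, with positive weight on $u'$. Concavity gives $\langle\nabla G(b),a\rangle=\langle\nabla f(b)-\nabla f(a+b),a\rangle\ge0$. Hence $\langle\nabla G(b),u\rangle\le0$ implies $\langle\nabla G(b),u'\rangle\le0$. ∎

**Proof of Theorem 3:**

By (F1), $m=O(n^{2/3})$. Let $F_K(j)$ be the least sum of $f$ over partitions of the first $j$ blocks into $K$ intervals. Then

$$F_K(j)=\min_{i<j}\ \big[F_{K-1}(i)+f(A_j-A_i)\big].$$

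Regard each $i$ with finite $F_{K-1}(i)$ as a candidate function of $j>i$, and break ties in favor of the larger $i$. For $i<i'$, Lemma 2 shows that the indices $j>i'$ at which $i$ beats $i'$ form an interval. Three binary searches find it: one for the turning index and one on each side.

Consequently, two candidates cannot form an alternation of length five in the sequence of winners. The lower envelope of $r$ candidates therefore has $O(r\log(r+1))$ pieces (Davenport and Schinzel, 1965). Two envelopes can be merged in $O(\log m)$ operations per piece. Divide and conquer then computes all the $F_K(j)$, for one $K$, in $O(m\log^3m)$ operations.

By Theorem 2, $O(n^{1/3})$ values of $K$ suffice. A table of log-factorials gives each value of $f$ in constant time. The required $B(I,K)$ are obtained in $O(n)$ operations from $S(I,k)=\sum_j(-1)^{k-j}j^I/(j!\,(k-j)!)$. The total, including sorting, is $O(n\log^3n)$. ∎

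### A.4 Dynamic Programming and Three Classes

A set $U$ of values *cuts* a group if the group has values both inside and outside $U$. A *decomposition* of a grouping is a binary tree of nonempty sets of values such that:

- the root is the set of all values;
- each internal node is the disjoint union of its children;
- each leaf is contained in one group.

Its *width* is the largest number of groups cut by a node. When a construction below produces an empty child, we delete that child and contract the tree.

**Lemma 3:** Suppose we are given $T\ge1$ and a family $\mathcal U$ of sets such that some optimal grouping has a decomposition of width at most $T$ with all nodes in $\mathcal U$. Then an optimal grouping can be found in time $(|\mathcal U|\,n^T)^{O(1)}$.

**Proof:**

We may assume $T\le n$. We build partitions of the sets $U\in\mathcal U$ whose parts are marked open or closed. A state consists of $U$, the number of closed parts, and the count vectors of at most $T$ open parts. For each of the $|\mathcal U|n^{O(T)}$ states, we keep the partition found with the least sum of $f$ over its closed parts.

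Initially, any $U$ may form a single part, open or closed. To combine states of two disjoint sets whose union is in $\mathcal U$, choose a partial matching between their open parts, merge the matched parts, and close any subset of the open parts. There are $n^{O(T)}$ such choices. Sets are processed by increasing cardinality.

Each entry represents an actual partition. Now restrict the optimal grouping to a node of its decomposition, and mark the cut groups as open. By induction on the tree, the resulting state is reached with no larger sum. It remains to add $\log B(I,K)$ to the root states without open parts and take the best. ∎

**Proof of Theorem 4:**

The closures of the regions $P_k$ form the minimization diagram of $K$ affine functions on a plane. Restrict this diagram to a large triangle containing the simplex in its interior, and triangulate each region by diagonals. This gives $O(K)$ triangles, whose adjacency graph is planar and has degree at most 3. The regions are open, so after a small generic translation of the diagram, each $p_i$ is interior to a triangle of its own region.

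By the planar separator theorem (Lipton and Tarjan, 1979) and the degree bound, any set of $r\ge2$ triangles splits into two parts, each a constant fraction of the set, with $O(\sqrt r)$ adjacencies between them. Apply this recursively. By summing a geometric series, each resulting set of triangles shares $O(\sqrt K)$ edges with its complement. If the set cuts a group, one of these edges is a diagonal of that group's region. We obtain a decomposition of width $O(\sqrt K)$, which is $O(n^{1/4})$ by Theorem 2.

Fix a generic point $o$ in the large triangle. Membership of $p_i$ in a node is determined by the membership of $o$ and the parity of the number of shared edges crossed by the segment $[o,p_i]$. The points $p$ for which $[o,p]$ crosses a given edge form an intersection of three half-planes.

Half-planes cut out only $O(I^2)$ subsets of the values, including the full set, and these can be listed in polynomial time. Let $\mathcal U$ consist of all symmetric differences of $O(n^{1/4})$ intersections of three such subsets. It contains every node and has $n^{O(n^{1/4})}$ members. Lemma 3 completes the proof. ∎

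### A.5 Four or More Classes

Represent value $i$ by the point $\sqrt{p_i}$ of the unit sphere. For a distribution $p$ and $y\in(0,\infty)^J$, define

$$D(p,y)=\sum_j\Big(p_j\log\frac{p_j}{y_j^2}-p_j+y_j^2\Big).$$

This function is convex in $y$, and it satisfies

$$D(p,y)\ge\|\sqrt p-y\|^2,\qquad D(p,y/\|y\|)\le D(p,y),\tag{5}$$

$$D(p,y)\le2\|\sqrt p-y\|^2\quad\text{if }y\ge\sqrt p\text{ coordinatewise}.\tag{6}$$

The first inequality follows from $\log r\le r-1$, and the second from minimizing along a ray. The third follows from $\log r\ge(r-1)-(r-1)^2/2$ for $r\ge1$. By (2),

$$\langle\nabla f(a_k),p\rangle=h(p)+D(p,s_k)+\varepsilon_k,\qquad0\le\varepsilon_k=-\log|q_k|\le J/|a_k|.\tag{7}$$

We shall cut the values by axis-parallel boxes. Only groups containing two distinct points can be cut, so we consider only these. Distinct points are at distance at least $1/(2n^2)$.

Let $r_k$ be the maximum of $\sqrt{D(p_i,s_k)}$ over the values of group $k$, and choose a maximizing value as the *witness* of the group. The *reach* of the group is the power of two $\ell$ with $\ell\le\min(r_k,1)<2\ell$. All points of the group are within $2\ell$ of $s_k$, and its witness satisfies $D(p_i,s_k)\ge\ell^2$. There are $O(\log n)$ possible reaches.

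**Lemma 4:** Let $W\ge W_0$, let $\delta=\sqrt{(1+\lambda)/W}$, and let $Q$ be a cube of side $L$, where $\ell\le L\le1$. Let $N$ be the number of groups that have size in $[W,2W)$, reach $\ell$ and a point in $Q$. Then:

1. $N\le C\max(1,L/\delta)^d$;
2. $N\le C(L/\ell)(L/\delta)^{d-1}$ if $\ell\ge\delta$;
3. $N\le C(L/\ell)^{d+1}(1+\lambda)L^{-2}\log n$.

**Proof:**

The centers and witnesses of these groups lie on the sphere, in a cube of side $9L$. The centers are $c\delta$-separated by Lemma 1, which gives the first bound.

Tile the positive orthant by cubes of side $\ell/(4\sqrt J)$. The witnesses occupy $O((L/\ell)^d)$ tiles. Fix one tile, and let $Y$ be its translate by one side length in every coordinate. By (6), every witness $p$ in the tile satisfies

$$D(p,y)\le\ell^2/2\qquad\text{for all }y\in Y.\tag{8}$$

*Second bound.* We show that the tile holds $O((\ell/\delta)^{d-1})$ witnesses. The corresponding centers are within $O(\ell)$ of each other. If $\ell\le C_1\delta$, for a constant $C_1$ to be chosen, the claim follows from separation. Assume $\ell>C_1\delta$.

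Take two of these groups $k\ne l$, and let $p$ be the witness of $k$. Theorem 1 and (7) give

$$D(p,s_l)\ge D(p,s_k)-J/W.$$

Suppose $s_l$ were proportional to $(1-t)s_k+ty$, with $y\in Y$ and $0\le t\le1$. Convexity, (5) and (8) would give

$$D(p,s_l)\le D(p,s_k)-t\ell^2/2.$$

Then $t\le2J\delta^2/\ell^2$, and so $\|s_l-s_k\|\le2t\|y-s_k\|\le C\delta^2/\ell$. For large $C_1$, this contradicts separation.

Let $\Pi(y)=y/|y|$ and $z_k=\Pi(s_k)$. The map $\Pi$ sends segments to segments and is bi-Lipschitz on the positive part of the sphere. Thus the $z_k$ are $c\delta$-separated in a $d$-dimensional affine space, and no segment from $z_k$ to $\Pi(Y)$ contains another $z_l$.

The set $\Pi(Y)$ contains a $d$-dimensional ball of radius $4r$, with $r\ge c\ell$, at distance $O(\ell)$ from all the $z_k$. Divide the $z_k$ into $O(1)$ classes of diameter at most $r$. For each class, choose a vector $u$ with $2r\le\|u\|\le C\ell$ such that the ball of radius $r$ about every $z_k+u$ in the class lies in $\Pi(Y)$. To obtain $u$, join one member of the class to the farthest point of the concentric ball of radius $2r$.

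Differences within the class have length at most $r$. Each therefore makes an angle of at least $\arcsin(r/\|u\|)\ge c$ with $u$, and also with $-u$ by exchanging the two points. The projections of the class orthogonally to $u$ are thus $c\delta$-separated in dimension $d-1$. There are $O((\ell/\delta)^{d-1})$ of them.

*Third bound.* Let $S$ be the set of witnesses in the tile and $v_S$ the sum of their counts. Remove them from their groups and put them in a new group. By (F2), the term $\log B$ increases by at most $\lambda$. If $k(i)$ denotes the original group of $i$, concavity and optimality give

$$\sum_{i\in S}\langle\nabla f(a_{k(i)}),v_i\rangle\le f(v_S)+\lambda\le h(v_S)+\lambda+O(\log n).$$

By (7), the left side is at least $\sum_S|v_i|(h(p_i)+\ell^2)$. For $y\in Y$, the function $p\mapsto h(p)+D(p,y)$ is affine and at least $h(p)$. Hence (8) gives $h(v_S)\le\sum_S|v_i|(h(p_i)+\ell^2/2)$. It follows that $|v_S|=O((1+\lambda)\ell^{-2}\log n)$.

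Summing over the tiles, the $N$ witnesses have total size

$$O\big((L/\ell)^{d+2}(1+\lambda)L^{-2}\log n\big).$$

Their count vectors are distinct by Theorem 1. The third bound follows from (F1), since $J/(J+1)=(d+1)/(d+2)$. ∎

**Proof of Theorem 5:**

In the setting of Lemma 4, put

$$\rho=L/\ell,\qquad y=L/\delta,\qquad\mu=(1+\lambda)/L^2\ge1,\qquad X=N/\rho.$$

Then $W=\mu y^2$, and $N\le n/W$. We claim that

$$X=O(n^\alpha\log n).\tag{9}$$

Suppose first that $\ell<\delta$. If $y\le1$, then $N=O(1)$. Otherwise the first bound gives $X\le N/y\le C\min(y^{d-1},n/y^3)\le Cn^{(d-1)/(d+2)}$, and this exponent is at most $\alpha$.

Suppose next that $\ell\ge\delta$. Then

$$X\le\frac n{\mu y^2\rho},\qquad X\le Cy^{d-1},\qquad X\le C\rho^d\mu\log n.$$

Multiply these inequalities after raising them to the powers $1$, $2/(d-1)$ and $1/d$. The powers sum to $1/\alpha$, and $y$ and $\rho$ cancel. We obtain $X^{1/\alpha}\le Cn\log n$, which proves (9).

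Starting from $[0,1]^J$, repeatedly split a box in the middle third of its longest side, of length $L$. A uniformly random split separates a group of reach $\ell$ with probability at most $12\ell/\max(L,\ell)$. Apply (9) to a cube of side $\max(L,\ell)$ containing the box. Sum over the $O(\log^2n)$ dyadic pairs $(W,\ell)$, and add the $O(1)$ groups of size below $W_0$. Some split avoids all points and separates only $O(n^\alpha\log^3n)$ of the groups that meet the box. Choose such a split.

After $O(\log n)$ levels, every box has diameter below $1/(2n^2)$. Its values then have the same class distribution, so they lie in one group. A group cut by a node is separated by the split of the deepest ancestor containing the whole group. The decomposition therefore has width $O(n^\alpha\log^4n)$.

Boxes define only polynomially many subsets of the values. Lemma 3, applied to this family, completes the proof. ∎

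### A.6 Lower Bounds

**Proof of Theorem 6:**

We use three published results.

- **Near-linear PCP** (Dinur, 2007). A 3-CNF formula with $m$ clauses can be transformed in polynomial time into one with $M\le m(\log m)^{O(1)}$ clauses and $O(1)$ occurrences of each variable. Satisfiability is preserved. In the unsatisfiable case, every assignment violates at least $cM$ clauses.
- **Grid routing** (Alon et al., 1994). Any permutation of a grid of side $R$ and fixed dimension can be realized in $O(R)$ rounds of disjoint swaps between neighbors. The rounds can be computed in polynomial time.
- **Crossover** (Lichtenstein, 1982). There is a fixed 3-CNF formula with a plane incidence graph and variables $x,y,x',y'$ in this order on its outer face. An assignment of these variables extends to a satisfying assignment exactly when $x=x'$ and $y=y'$.

Start with a formula given by the first result. Taking disjoint copies, we may assume that $M$ is large. We use a small constant $\eta>0$, fixed before $M$. The constants in terms $O(\eta)$ do not depend on $\eta$.

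*Step 1: an orientation problem.*

A *network* is a graph with two kinds of nodes. A *selector* has degree one or three. A *fork* has three incident edges: one stem and two branches. An orientation is *valid* if:

- exactly one edge enters each selector;
- at each fork, either the stem enters and both branches leave, or the reverse holds.

An edge read in a chosen direction carries the signal 1 if it is oriented that way, and 0 otherwise. Forks provide three operations:

- a fork copies a signal from its stem to its branches;
- a fork whose stem is joined to one branch leaves the other branch unconstrained, which gives a free signal;
- a fork whose stem is attached to a free signal negates a signal from one branch to the other.

A selector of degree three imposes the relation $\mathrm{one}(x,y,z)$, meaning that exactly one signal is 1. As in the standard reduction to one-in-three satisfiability (Schaefer, 1978), the clause $x\vee y\vee z$ holds exactly when there are signals $s,t,u,w$ with

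$$\mathrm{one}(\neg x,s,t),\qquad\mathrm{one}(y,t,u),\qquad\mathrm{one}(\neg z,u,w).$$

The clause $x\vee y$ is expressed by $\mathrm{one}(\neg x,\neg y,s)$, and a unit clause by a selector of degree one. Variables and clauses are thus replaced by trees with attached loops, which creates no crossings.

Give each literal occurrence a *strand* from its variable to its clause. Use a $(d-1)$-dimensional grid of side $R=\Theta(M^{1/(d-1)})$, with the last coordinate of $\mathbb R^d$ as height. At the bottom, place the strands of each variable on consecutive sites of a line. At the top, do the same for each clause. Connect them by grid routing, with one round per unit of height. If $d\ge3$, swapped strands pass around each other using a second horizontal direction. If $d=2$, replace each crossing by the network of the crossover formula.

The network has a valid orientation exactly when the formula is satisfiable. It consists of $O(R^d)$ bounded *pieces* from a finite list of shapes: variables, clauses, straight sections and swaps. Each piece involves $O(1)$ strands. Draw each shape with smooth, noncrossing edges that are straight near the nodes. At nodes of degree three, make the edges coplanar and at angles of $120^\circ$.

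*Step 2: a point set.*

Dilate the drawing by a large constant depending on $\eta$. Put a point at each selector. At each fork, put one point on each edge, forming an equilateral triangle of squared side $5/4$. Fill every edge with points at equal arc-length spacing, within $\eta$ of 1.

Call the selector points and branch corners *fixed*, and the stem corners *mobile*. Choose the parity of the number of points on each edge so that the two types alternate. Let $I$ be the total number of points. Then $M\le I=O(R^d)$.

The *good* sets are the fork triangles and the pairs of consecutive points on an edge. All other nonempty sets are *bad*. Each good set contains exactly one mobile point, and each mobile point lies in exactly two good sets.

In a partition into good sets, all mobile points of an edge are grouped toward the same end. Orient the edge toward that end. Covering a selector point exactly once is the selector condition, and the choice of using a triangle or not gives the two states of a fork. Thus partitions into good sets correspond to valid orientations.

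If the formula is unsatisfiable, every partition has at least $cM$ points in bad sets. To see this, call a piece damaged if it or an adjacent piece contains such a point. Assign each undamaged variable its signal, and the other variables arbitrarily. Every clause whose strands avoid damaged pieces is satisfied, and each point in a bad set affects only $O(1)$ clauses.

For a set $G$ of $g$ points with mean $\bar z$, let

$$V(G)=\sum_{z\in G}\|z-\bar z\|^2=\frac1g\sum_{\{z,z'\}\subseteq G}\|z-z'\|^2.$$

We claim that

$$1+V(G)=\tfrac34g+O(\eta)\ \text{ for good }G,\qquad1+V(G)\ge(\tfrac45-O(\eta))g\ \text{ for bad }G.\tag{10}$$

Up to factors $1+O(\eta)$, squared distances are 1 for consecutive points, $5/4$ for triangle sides, and at least 3 otherwise. Call pairs of the first two kinds *near*. The graph of near pairs has degree at most 3, and its only triangles are the disjoint fork triangles. Ignoring the factors $1+O(\eta)$, good sets have $1+V=3/2$ or $9/4$. Bad sets satisfy the following bounds.

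| $g$ | Reason | Lower bound on $1+V(G)$ |
|---|---|---|
| 1 | $V=0$ | $1$ |
| 2 | squared distance at least $5/4$ | $13/8$ |
| 3 | at most 2 near pairs | $8/3$ |
| 4 | at most 4 near pairs | $7/2$ |
| $\ge5$ | at most $3g/2$ near pairs | $3g/2-7/2$ |

Each bound is at least $4g/5$, which proves (10). The points are $1/2$-separated, so a packing bound also gives $1+V(G)\ge cg^{1+2/d}$. All these estimates persist when the points move by $O(\eta)$.

*Step 3: class counts.*

Identify $\mathbb R^d$ isometrically with the hyperplane of vectors in $\mathbb R^J$ whose coordinates sum to zero. Put

$$p(z)=(1/J,\dots,1/J)+\delta z,$$

where $\delta=\Theta(1/R)$ is chosen so that $\|\delta z\|\le\eta$ throughout the drawing. Let $W$ be the large solution of $\frac J2W\delta^2=\frac d2\log W$, and call this common value $\Lambda$. Then $W=\Theta(R^2\log R)$ and $\Lambda=\Theta(\log M)$.

Give point $z$ the real count vector $v_z=Wp(z)$, and write $v_G=\sum_{z\in G}v_z$. In this neighborhood of the uniform distribution, $\mathrm{KL}(p\|p')=(1+O(\eta))\frac J2\|p-p'\|^2$. Hence (3) gives, uniformly in $G$,

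$$f(v_G)-\sum_{z\in G}h(v_z)=\Lambda\big(1+(1+O(\eta))V(G)\big)+\tfrac d2\log g+O(1).\tag{11}$$

We now choose prices $\pi_z$ so that the *surplus*

$$\sigma(G)=f(v_G)-\sum_{z\in G}\pi_z$$

vanishes on every good set. Give each fixed point the price $h(v_z)+\frac34\Lambda$.

Let $z$ be mobile, with good sets $G$ and $G'$, where $G'$ is a pair. The difference $\sigma(G)-\sigma(G')$ does not involve $\pi_z$. Move $z$ by a small signed distance $t$ toward its partner in $G'$. At $t=0$, the derivative of $V(G)-V(G')$ is $2+O(\eta)$ if $G$ is a pair, and $1+\sqrt{15}/3+O(\eta)$ if $G$ is a triangle. By (10) and (11), the continuous function $\sigma(G)-\sigma(G')$ changes sign on an interval $|t|\le C\eta$.

Place $z$ at a zero of this function, and choose $\pi_z$ so that both surpluses vanish. Then $\pi_z=h(v_z)+(\frac34+O(\eta))\Lambda$. These adjustments are independent, because no good set contains two mobile points.

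For small $\eta$, (10) and (11) show that every bad set has $\sigma(G)\ge c\Lambda(1+V(G))$.

Finally, round every count down, and add $\langle-\log p(z),\lfloor v_z\rfloor-v_z\rangle$ to $\pi_z$. By (2), the gradient of $f$ is bounded along the rounding segment of any $v_G$, so $\sigma(G)$ changes by $O(g)$. If $G$ is good and contains $z$, this gradient is $-\log p(z)+O(\delta)$, so $\sigma(G)$ changes by only $O(\delta)$.

We now have a data set with one categorical value per point, such that

$$\sigma(G)=O(\delta)\ \text{ for good }G,\qquad\sigma(G)\ge c\Lambda g^{1+2/d}\ \text{ for bad }G.\tag{12}$$

Inverse polynomial precision suffices for (12), and the zeros can be found by bisection. The construction therefore takes polynomial time. The number of instances satisfies

$$n\le IW=O(R^{d+2}\log R)=O(M^{1/\beta}\log M).\tag{13}$$

*Step 4: the prior and the gap.*

Let $\tau=\log I+\log B(I,I)+\sum_z\pi_z$. The cost of any grouping is

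$$\tau+\log\frac{B(I,K)}{B(I,I)}+\sum_G\sigma(G).$$

The good groups contribute at most $O(I\delta)=O(M)$ in absolute value. If the formula is satisfiable, the minimum cost is thus at most $\tau+O(M)$.

Suppose the formula is unsatisfiable, and let $\xi>0$ be a small constant.

If $K<\xi I$, at least half of the points lie in groups of more than $1/(2\xi)$ points, and these groups are bad. Since $\Lambda=\Theta(\log I)$, (12) shows that their total surplus is at least $2I\log I$ for small $\xi$. As $\log B(I,I)\le I\log I$, the cost is at least $\tau+I\log I-O(M)$.

If $K\ge\xi I$, then $B(I,K)\ge B(I,I)/2$ for large $I$. Indeed, $S(I,k)\le I^I/k!$ shows that at most $\exp((1-\xi+o(1))I\log I)$ partitions have more than $\xi I$ parts. On the other hand, $S(I,k)\ge k^{I-k}$ with $k=\lfloor I/\log I\rfloor$ gives $B(I,I)\ge\exp((1-o(1))I\log I)$. By Step 2, at least $cM$ points lie in bad groups. The cost is therefore at least $\tau+c\Lambda M-O(M)$.

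In both cases, the cost is at least $\tau+cM\log M$. By (13), $n^\beta=o(M\log M)$. Evaluating any grouping within $n^\beta$ of the minimum therefore decides satisfiability, which proves NP-hardness.

An algorithm with running time $\exp(O(n^\gamma))$, $0<\gamma<\beta$, would decide the original formula in time $\exp(m^{\gamma/\beta}(\log m)^{O(1)})$. This contradicts Almost-ETH. ∎

**Remark:**

Theorem 6 also holds for the most probable partition in a Dirichlet process mixture of multinomials, with uniform base measure and fixed concentration $\nu$. In that model, the term $\log B(I,K)$ is replaced, up to a constant, by $-\log\nu-\log(g-1)!$ for each group of $g$ values. Include this term in $\sigma$. It is $O(1)$ on good sets, where the adjustment of Step 3 cancels it. It is $O(g^{1+2/d})$ on bad sets, so (12) is preserved. The gap then follows from Step 2 without the case distinction of Step 4.
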